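\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eqdef}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lmo}{\operatorname{lmo}}
\newcommand{\bL}{\bar L}
\newcommand{\bl}{\bar \ell}
\newcommand{\bs}{\bar \sigma}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Muon-type Methods with Inexact LMO:\\ Decoupling the Noise from the Smoothness Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

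\begin{document}

\maketitle

\begin{abstract}
\citet{qian2026} proved that Gluon with a linear minimization oracle (LMO) of relative error $\delta$ reaches an $\epsilon$-stationary point, up to an error floor, with $\cO\big(\Delta^0 L\sigma^2(1-\delta)^{-4}\epsilon^{-4}\big)$ samples. Here $\Delta^0$ is the initial gap, $L$ the smoothness constant and $\sigma$ the noise level. Under the same layer-wise $(L^0,L^1)$-smoothness, the same noise model and the same accuracy condition on the solver, we give a variant of Gluon that has no floor and whose leading term is $\Delta^0 \ell\sigma^2(1-\delta)^{-2}\epsilon^{-4}$. The constant $\ell\le L$ measures negative curvature only. When $L^1=0$, the remaining terms are of order $\epsilon^{-2}$ up to logarithms. The result holds for arbitrary norms and every $\delta<1$. For the spectral norm, $L^1=0$ and fixed $\delta$, it matches a high-dimensional lower bound for zero-respecting methods over the whole range $0\le\ell\le L$, apart from a polylogarithmic factor in one $\epsilon^{-2}$ term. We also show that the algorithm has to be changed: for $\delta\ge1/2$, the earlier bound is tight for inexact Gluon under every constant tuning, even on convex problems.
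\end{abstract}

\section{Introduction}

We look for approximate stationary points of
\begin{equation}\label{p:p}
\min_{X\in\cS}\left\{f(X)\eqdef\E_{\xi\sim\mathcal D}[f_\xi(X)]\right\}.
\end{equation}
The variable $X=[X_1,\dots,X_p]$ consists of $p$ layers. Layer $i$ lives in a matrix space $\cS_i$ with the trace inner product, a norm $\|\cdot\|_{(i)}$ and the dual norm $\|\cdot\|_{(i)\star}$. The losses $f_\xi$ are continuously differentiable and need not be convex. Throughout, $X^0$ is the starting point and $\Delta^0>0$ is a finite upper bound on $f(X^0)-\inf f$.

Muon \citep{jordan2024} moves each weight matrix along an approximate polar factor of its momentum. Up to sign, the exact factor minimizes a linear function over the spectral-norm ball. This observation led to analyses and methods for general norms \citep{pethick2025,kovalev2025}, among them the layer-wise method Gluon \citep{riabinin2025}. Implementations solve the linear problem only roughly. \citet{shulgin2025} measured the error by the distance to the exact solution, and \citet{choudhury2026} by the objective value. To cover degenerate inputs, whose singular values may be arbitrarily small, \citet{qian2026} introduced the following condition.

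\begin{assumption}\label{as:lmo}
There are $\delta\in[0,1)$ and $\epsilon_{1,i}\ge0$ such that, on input $M_i\in\cS_i$, the solver of layer $i$ returns $\hat D_i$ with $\|\hat D_i\|_{(i)}\le1+\delta$, and
$$
\langle M_i,\hat D_i\rangle\le-(1-\delta)\|M_i\|_{(i)\star}\qquad\text{whenever }\|M_i\|_{(i)\star}>\epsilon_{1,i}.
$$
\end{assumption}

They state it for the momenta of their method, and we use it for the inputs of ours. Their verification for Polar Express \citep{amsel2025} applies to any input matrix. A randomized solver is allowed if it uses fresh randomness in each call. The method they analyze, inexact Gluon, starts from $M^0=\nabla f_{\xi^0}(X^0)$ and iterates
\begin{equation}\label{eq:gluon}
M_i^k=(1-\alpha)M_i^{k-1}+\alpha\nabla_if_{\xi^k}(X^k),\qquad X_i^{k+1}=X_i^k+t_i\eta\hat D_i^k,
\end{equation}
where $\hat D_i^k$ is the answer to $M_i^k$ and $t_i>0$ are layer weights. Their main result (Theorem 3.6) bounds $\min_k\sum_it_i\E\|\nabla_if(X^k)\|_{(i)\star}$. With the best $\alpha$ and $\eta$, it guarantees accuracy $\epsilon$, plus a floor proportional to $\sum_it_i\epsilon_{1,i}$, after a number of iterations whose leading term is
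\begin{equation}\label{eq:old}
\frac{\Delta^0\,\bL^0\,\bs^2}{(1-\delta)^4\,\epsilon^4}.
\end{equation}
Here $\bL^0$ and $\bs$ are the smoothness constant and the noise level summed over the layers; see \eqref{eq:bars}.

Other recent papers treat finitely many Newton--Schulz steps directly \citep{kim2026,litsuchiya2026,peng2026,litan2026}. For a single $d_1\times d_2$ layer with $d_1\le d_2$, the spectral norm and an exact LMO, the complexity $d_1\Delta^0L\sigma^2\epsilon^{-4}$ is known to be optimal over the class of all $L$-smooth functions \citep{hubler2026,zhanglin2026}.

\subsection{Three limitations of the known bounds}

(1) The noise in \eqref{eq:old} is multiplied by the full, two-sided smoothness constant. The same is true of every $\epsilon^{-4}$ gradient bound for Muon-type methods that we know. For an $L$-smooth function, let $\ell\in[0,L]$ satisfy
$$
f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle-\tfrac\ell2\|Y-X\|^2 .
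$$
The ratio $L/\ell$ can be arbitrarily large. For example, when a convex loss is composed with a network, the Gauss--Newton part of the Hessian is positive semidefinite, so it adds to $L$ and not to $\ell$. Hessians measured on trained networks show large positive outliers and much smaller negative eigenvalues \citep{sagun2017}. A lower bound over all $L$-smooth functions does not exclude a better rate in this regime.

(2) The Euclidean remedy does not transfer. In the Euclidean norm, $L$ can be replaced by $\ell$ in the leading term \citep{allenzhu2018}; see also \citet{davis2019} and, for convex problems, \citet{foster2019}. These methods add a squared norm to make the subproblems strongly convex. The squared spectral norm has flat directions and cannot play this role. Passing to the Frobenius norm gives $d_1^2\Delta^0\ell\sigma^2\epsilon^{-4}$ for nuclear-norm stationarity. This gives up the factor $d_1$ that the spectral geometry had gained.

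(3) Inexactness is expensive. It enters \eqref{eq:old} through a fourth power, and a solver with fixed $\epsilon_{1,i}>0$ leaves a floor.

\vskip 2mm
{\em With only an inexact LMO for an arbitrary norm, can the leading stochastic term be made to depend on negative curvature alone?}
\vskip 2mm

We prove that it can, for every $\delta<1$.

\subsection{Contributions}

\begin{itemize}
\item[(1)] We introduce anchored Gluon (Algorithm \ref{alg:main}) and analyze it under the assumptions of \citet{qian2026}. There is no floor, and \eqref{eq:old} improves to
$$
\frac{\Delta^0\,\bl^0\,\bs^2}{(1-\delta)^2\,\epsilon^4},\qquad \bl^0\le\bL^0
$$
(Theorem \ref{th:main} and Corollary \ref{co:main}). No condition on $f$ is added, because $\bl^0=\bL^0$ is always admissible. The leading term stays the same if every LMO call is charged as one sample.

\item[(2)] For the spectral norm, $L^1=0$ and fixed $\delta$, the complete sample bound is
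$$
\cO\left(\frac{d_1\Delta^0\ell\sigma^2}{\epsilon^4}+\frac{\Delta^0L}{\epsilon^2}+\frac{d_1\sigma^2}{\epsilon^2}\log^3\Big(2+\frac{\Delta^0L}{\epsilon^2}\Big)\right).
$$
In high dimension, all three terms, without the logarithm, are necessary for zero-respecting methods (Theorem \ref{th:lower}). The first and third lower bounds come from \citet{hubler2026}. For the second we construct a convex instance.

\item[(3)] For $\delta\ge1/2$, iteration \eqref{eq:gluon} needs a constant multiple of \eqref{eq:old} iterations on convex problems, whatever $\alpha$ and $\eta$ are (Theorem \ref{th:gluon}). Hence our bound cannot be obtained by a better analysis of \eqref{eq:gluon}.
\end{itemize}

\section{Overcoming the limitations}\label{sec:ideas}

We combine the layers into the dual pair of norms
$$
\|X\|\eqdef\max_i\frac{\|X_i\|_{(i)}}{t_i},\qquad\|G\|_\star\eqdef\sum_{i=1}^pt_i\|G_i\|_{(i)\star},
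$$
and write $\B(X,r)\eqdef\{Y:\|Y-X\|\le r\}$. Thus $\|\nabla f(X)\|_\star$ is the stationarity measure of \citet{qian2026}.

\paragraph{Removing the floor} This step is elementary, since the linear problem is invariant under positive scaling of its input. For $M_i\ne0$, call the solver on $cM_i$, where $c>0$ is large enough that $\|cM_i\|_{(i)\star}>\epsilon_{1,i}$. For the spectral norm, $c=(1+\epsilon_{1,i})/\|M_i\|_{\rm F}$ works. For another norm, multiply this value by a norm equivalence constant. Let $\hat D_i$ be the answer, put $\hat D_i=0$ if $M_i=0$, and define $\lmo(M)_i\eqdef t_i\hat D_i/(1+\delta)$. For every $M\in\cS$,
\begin{equation}\label{eq:oracle}
\|\lmo(M)\|\le1,\qquad\langle M,\lmo(M)\rangle\le-\kappa\|M\|_\star,\qquad\kappa\eqdef\frac{1-\delta}{1+\delta}.
\end{equation}
So the answer lies in the unit ball and is at least as good as every point of the ball of radius $\kappa$. Comparison with a shrunken ball also underlies the star-convex analysis of \citet{qian2026}. We count one evaluation of $\lmo$ as one LMO call.

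\paragraph{Anchored passes} The momentum in \eqref{eq:gluon} has to approximate the current gradient. It therefore goes stale after a distance of order $\epsilon/L$, and this is the source of the product $L\sigma^2$. We instead work in a ball of radius $r\approx\epsilon/\ell$ around an anchor, using weight decay towards the anchor. On this ball $f$ is convex up to an error of order $\epsilon r$. One \emph{pass} spreads about $\bs^2/\epsilon^2$ samples over its steps, and no single gradient is estimated accurately. In expectation, a pass either decreases $f$ or has a small \emph{average} gradient.

A pass is built from known tools. It takes Frank--Wolfe steps \citep{jaggi2013} towards points chosen by an online learner, as in anytime online-to-batch conversion \citep{cutkosky2019}. The projections of the learner are replaced by LMO calls, as in conditional gradient sliding \citep{lan2016} and in online learning with approximation oracles \citep{kakade2009,garber2017}. Repeated minimization over norm balls is the scheme studied by \citet{gruntkowska2025}.

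\paragraph{From an average gradient to a gradient} Within the ball the gradient varies by up to $Lr\gg\epsilon$, so a small average is not enough. We subtract from $f$ the linear function whose slope is the estimated average gradient, and we call this \emph{tilting}. We then run two passes of half the radius on the tilted function, keep one of them at random, and repeat. Tilting is the device behind the theorem of \citet{brondsted1965} on approximate subgradients. Here it makes the errors of the successive scales add up. As a result the factor $1/\kappa$ is paid once, and does not compound from scale to scale. No strong convexity of the norm is needed.

\section{The convergence of anchored Gluon under inexact LMO}

The next two assumptions are Assumptions 3.3--3.5 of \citet{qian2026}. Taking $\sigma>0$ loses no generality.

\begin{assumption}\label{as:smooth}
There are $L_i^0,L_i^1\ge0$ such that for all $i$ and all $X,Y\in\cS$,
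$$
\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\left(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\right)\|X_i-Y_i\|_{(i)}.
$$
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\sigma,\rho>0$ such that for all $i$, all $X\in\cS$ and all $G_i\in\cS_i$,
$$
\E[\nabla f_\xi(X)]=\nabla f(X),\qquad\E\|\nabla_if_\xi(X)-\nabla_if(X)\|_{\rm F}^2\le\sigma^2,\qquad\|G_i\|_{(i)\star}\le\rho\|G_i\|_{\rm F}.
$$
\end{assumption}

\begin{definition}\label{def:ell}
Numbers $\ell_i^0\in[0,L_i^0]$ and $\ell_i^1\in[0,L_i^1]$ are \emph{negative curvature constants} of $f$ if for all $X,Y\in\cS$,
$$
f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle-\sum_{i=1}^p\frac{\ell_i^0+\ell_i^1\|\nabla_if(X)\|_{(i)\star}}{2}\|Y_i-X_i\|_{(i)}^2.
$$
\end{definition}

Integrating Assumption \ref{as:smooth} along a segment shows that $\ell_i^0=L_i^0$, $\ell_i^1=L_i^1$ always qualify. For convex $f$ all of them can be zero. We fix any such constants and set
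\begin{equation}\label{eq:bars}
\begin{gathered}
\bL^0\eqdef\sum_it_i^2L_i^0,\qquad\bL^1\eqdef\max_it_iL_i^1,\qquad\bs\eqdef\rho\sigma\sum_it_i,\\
\bl^0\eqdef\sum_it_i^2\ell_i^0,\qquad\bl^1\eqdef\max_it_i\ell_i^1.
\end{gathered}
\end{equation}
Both algorithms below use
$$
\beta_k\eqdef\frac2{k+1},\qquad\omega_{k,n}\eqdef\frac{2k}{n(n+1)},\qquad\text{so that}\quad\sum_{k=1}^n\omega_{k,n}=1.
$$

\begin{algorithm}[ht]
\caption{$\textsc{Pass}(X,V,r,n,b)$}\label{alg:pass}
\begin{algorithmic}[1]
\State \textbf{Input:} anchor $X$, tilt $V$, radius $r$, number of steps $n$, batch size $b$
\State $Y^0=X$, \ $Z^0=0$, \ $\lambda=\sigma/(\kappa\rho\sqrt{nb})$, \ $T=\lceil16n/\kappa^2\rceil$
\For{$k=1,\dots,n$}
\State Let $G^k$ be the mean of $b$ fresh stochastic gradients at $Y^{k-1}$, and set $U^0=Z^{k-1}$
\For{$s=1,\dots,T$}
\State $M_i^s=\omega_{k,n}(G_i^k-V_i)+\frac{\lambda}{t_i}(U_i^{s-1}-Z_i^{k-1})$ for each layer $i$
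\State $U^s=(1-\beta_s)U^{s-1}+\beta_s\lmo(M^s)$
\EndFor
\State $W^k=U^T$, \ $Z^k=\sum_{s=1}^T\omega_{s,T}U^{s-1}$
\State $Y^k=(1-\beta_k)Y^{k-1}+\beta_k(X+rW^k)$
\EndFor
\State \textbf{Return} $Y^n$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Anchored Gluon with inexact LMO}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^0$, radius $r>0$, integers $J\ge0$ and $m,n_j,b_j,B_j\ge1$
\State $V^0=0$, \ $r_j=2^{-j}r$, \ $m_0=m$, \ $m_j=2$ for $j\ge1$
\For{$j=0,\dots,J$}
\State Draw $\iota$ uniformly from $\{1,\dots,m_j\}$, and set $A^0=X^j$
\For{$a=1,\dots,\iota$}
\State $A^a=\textsc{Pass}(A^{a-1},V^j,r_j,n_j,b_j)$
\EndFor
\State $X^{j+1}=A^{\iota-1}$ \Comment{the anchor of the last pass}
\If{$j<J$}
\State Let $\tilde G^k$ be the mean of $B_j$ fresh stochastic gradients at $Y^{k-1}$ of the last pass
\State $V^{j+1}=\sum_{k=1}^{n_j}\omega_{k,n_j}\tilde G^k$
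\EndIf
\EndFor
\State \textbf{Return} $X^{J+1}$
\end{algorithmic}
\end{algorithm}

Since $\iota$ is drawn in advance, $V^{j+1}$ can be accumulated during the last pass. The method therefore stores a constant number of copies of the parameters. It never evaluates $f$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:lmo}, \ref{as:smooth} and \ref{as:noise} hold, and let $X^{J+1}$ be the output of Algorithm \ref{alg:main}. Put
$$
\cN\eqdef\sum_{j=0}^J\frac{4\bs}{\sqrt{n_jb_j}}+\sum_{j=0}^{J-1}\frac{3\bs}{\kappa\sqrt{n_jB_j}},\qquad\Theta\eqdef r_J+\sum_{j=0}^J\frac{8r_j}{\kappa n_j}.
$$

\noindent 1. If $\bL^1=0$, then
$$
\sum_{i=1}^pt_i\E\|\nabla_if(X^{J+1})\|_{(i)\star}\le\frac{\Delta^0}{\kappa rm}+\frac{4\bl^0r}{\kappa}+\cN+\bL^0\Theta.
$$

\noindent 2. More generally, if $84\bL^1r\le\kappa$, then
$$
\sum_{i=1}^pt_i\E\|\nabla_if(X^{J+1})\|_{(i)\star}\le\frac{2\Delta^0}{\kappa rm}+\frac{8(\bl^0+4\bl^1\bL^0r)\,r}{\kappa}+2\cN+3\bL^0\Theta.
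$$
\end{theorem}

The noise term $\cN$ depends only on the sample totals $n_jb_j$ and $n_jB_j$. The sum in $\Theta$ can be reduced by splitting the same totals into more and smaller batches, and $r_J$ decays geometrically. This is how $\bL^0$ separates from $\bs$.

\begin{corollary}\label{co:main}
In the setting of Theorem \ref{th:main}, let $\epsilon>0$ and take any
$$
\mu\ge\mu_\epsilon\eqdef\max\left\{\bl^0,\ \sqrt{\bl^1\bL^0\epsilon},\ 84\bL^1\epsilon,\ \frac{\kappa^2\epsilon^2}{\Delta^0}\right\}.
$$
With $\chi\eqdef\max\{1,\bL^0/\mu\}$, choose
$$
r=\frac{\kappa\epsilon}{\mu},\qquad m=\left\lceil\frac{\Delta^0\mu}{\kappa^2\epsilon^2}\right\rceil,\qquad J=\lceil\log_2\chi\rceil,\qquad n_j=\lceil2^{-j/2}\chi\rceil,
$$
$$
b_0=\left\lceil\frac{\bs^2}{n_0\epsilon^2}\right\rceil,\qquad b_j=\left\lceil\frac{J^2\bs^2}{n_j\epsilon^2}\right\rceil\ \ (1\le j\le J),\qquad B_j=\left\lceil\frac{J^2\bs^2}{\kappa^2n_j\epsilon^2}\right\rceil\ \ (0\le j<J).
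$$
Then $\E\|\nabla f(X^{J+1})\|_\star\le150\epsilon$. On every run, the numbers of samples and of LMO calls satisfy
$$
N=\cO\left(\frac{\Delta^0\mu\bs^2}{\kappa^2\epsilon^4}+\frac{\Delta^0(\bL^0+\mu)+J^3\bs^2}{\kappa^2\epsilon^2}\right),\qquad
N_{\rm LMO}=\cO\left(\frac{\Delta^0}{\kappa^4\epsilon^2}\Big(\frac{(\bL^0)^2}{\mu}+\mu\Big)\right),
$$
where $\cO$ hides absolute constants only.
\end{corollary}

Take $\mu=\mu_\epsilon$ and $\epsilon^2\le\Delta^0\bL^0$. Since $\kappa\ge(1-\delta)/2$, the sample bound becomes
\begin{equation}\label{eq:new}
\begin{split}
N=\cO\Bigg(\frac1{(1-\delta)^2}\Bigg[&\frac{\Delta^0\bl^0\bs^2}{\epsilon^4}+\frac{\Delta^0\bL^0+(1+J^3)\bs^2}{\epsilon^2}\\
&+\frac{\Delta^0\sqrt{\bl^1\bL^0}\,\bs^2}{\epsilon^{7/2}}+\frac{\Delta^0\bL^1}{\epsilon}\Big(1+\frac{\bs^2}{\epsilon^2}\Big)\Bigg]\Bigg).
\end{split}
\end{equation}
The $\epsilon^{-4}$ term is smaller than \eqref{eq:old} by the factor $\bL^0/((1-\delta)^2\bl^0)$. If $\bl^0=0$, which does not force convexity when $\bl^1>0$, the exponent drops from $4$ to at most $7/2$. If $\bL^1=0$, the second line of \eqref{eq:new} vanishes. In that case, for $K\ge2$, a budget of $\cO(K)$ samples gives
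$$
\E\|\nabla f(X^{J+1})\|_\star=\cO\left(\Big(\frac{\Delta^0\bl^0\bs^2}{(1-\delta)^2K}\Big)^{1/4}+\frac{\sqrt{\Delta^0\bL^0}+\bs\log^{3/2}K}{(1-\delta)\sqrt K}\right).
$$

\paragraph{The number of LMO calls} Iteration \eqref{eq:gluon} makes one call per sample, hence order $\epsilon^{-4}$ calls. For fixed $\bl^0>0$, the choice $\mu=\mu_\epsilon$ makes $\cO(\epsilon^{-2})$ calls. For very small $\bl^0$ it may make more calls than it draws samples, and a larger $\mu$ balances the two. If $\epsilon\le\kappa\bs$ and $\mu=\max\{\mu_\epsilon,\bL^0\epsilon/(\kappa\bs)\}$, then both $(\bL^0)^2/\mu$ and $\mu$ are at most $\mu\kappa^2\bs^2/\epsilon^2$. So $N+N_{\rm LMO}$ is bounded by \eqref{eq:new} plus $\cO(\Delta^0\bL^0\bs\kappa^{-3}\epsilon^{-3})$, and the leading term is unchanged.

The tuning uses upper bounds on the problem constants, as does the tuning behind \eqref{eq:old}. We do not claim that the power of $1-\delta$, the factor $J^3$ or the number of LMO calls is optimal.

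\section{Lower bounds}

In this section $p=1$, $t_1=1$ and $L_1^1=0$. We write $L=L_1^0$ and $\ell=\ell_1^0$.

\subsection{Zero-respecting methods in the spectral norm}

Let $\cS=\R^{d_1\times d_2}$ carry the spectral norm, so that $\rho=\sqrt{d_1}$ and $\bs^2=d_1\sigma^2$. We use the model of \citet[Theorem 3.8]{hubler2026}. A method is \emph{zero-respecting} if each query, and the output, is supported on entries where some earlier stochastic gradient was nonzero. Any unbiased gradient oracle with Frobenius variance at most $\sigma^2$ is allowed. The proof of Theorem \ref{th:main} uses no more than this about the oracle.

\begin{theorem}\label{th:lower}
Let $0\le\ell\le L$, $0<\epsilon\le\frac1{300}\min\{\sigma,\sqrt{\Delta^0L}\}$, $d_1\ge\Delta^0L/\epsilon^2$ and $d_2\ge d_1^2$. Suppose that a zero-respecting method draws at most $N$ samples and returns $X$ with $\E\|\nabla f(X)\|_\star\le\epsilon$ on every problem with constants $(\Delta^0,L,\ell,\sigma)$ and $X^0=0$. Then, for an absolute constant $c>0$,
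$$
N\ge c\left(\frac{\Delta^0\ell\bs^2}{\epsilon^4}+\frac{\Delta^0L+\bs^2}{\epsilon^2}\right).
$$
\end{theorem}

For fixed $\delta$, this is \eqref{eq:new} without the factor $1+J^3$. The term $\Delta^0L/\epsilon^2$ is present even for noiseless convex problems. It reflects the lack of acceleration in $\ell_\infty$-type geometries, which is known up to logarithmic factors \citep{guzman2015,diakonikolas2024}. Our instance is a nested smooth maximum and loses no logarithm in the zero-respecting model.

\subsection{Inexact Gluon in the convex case}

Here the norm is Euclidean, which is the spectral norm on one-column matrices. Thus $\rho=1$.

\begin{theorem}\label{th:gluon}
Let $\frac12\le\delta<1$ and $0<\epsilon\le\frac14\min\{\sigma,\sqrt{\Delta^0L}\}$. For every $\alpha\in(0,1]$ and $\eta>0$, there are a convex $L$-smooth problem with initial gap at most $\Delta^0$ satisfying Assumption \ref{as:noise}, and a deterministic solver satisfying Assumption \ref{as:lmo} with $\epsilon_{1,1}=0$, with the following property. With probability at least $1/2$, the iterates of \eqref{eq:gluon} obey
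$$
\|\nabla f(X^k)\|\ge\epsilon\qquad\text{for all }\ k\le\frac{\Delta^0L\sigma^2}{96(1-\delta)^4\epsilon^4}.
$$
\end{theorem}

On the same problems and with the same solvers, Corollary \ref{co:main} needs only order $(\Delta^0L+\sigma^2)(1-\delta)^{-2}\epsilon^{-2}$ samples, up to logarithms.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2018)]{allenzhu2018}
Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem[Amsel et~al.(2025)]{amsel2025}
N.~Amsel, D.~Persson, C.~Musco, and R.~M. Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.

\bibitem[Br{\o}ndsted and Rockafellar(1965)]{brondsted1965}
A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem[Choudhury et~al.(2026)]{choudhury2026}
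S.~Choudhury, X.~Cheng, M.~Tak\'a\v{c}, S.~Na, and M.~Kolar. Muon with Nesterov momentum: Heavy-tailed noise and (randomized) inexact polar decomposition. arXiv:2605.06884, 2026.

\bibitem[Cutkosky(2019)]{cutkosky2019}
A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem[Davis and Grimmer(2019)]{davis2019}
D.~Davis and B.~Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. \emph{SIAM J. Optim.}, 29(3), 2019.

\bibitem[Diakonikolas and Guzm\'an(2024)]{diakonikolas2024}
J.~Diakonikolas and C.~Guzm\'an. Complementary composite minimization, small gradients in general norms, and applications. \emph{Math. Program.}, 2024.

\bibitem[Foster et~al.(2019)]{foster2019}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

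\bibitem[Garber(2017)]{garber2017}
D.~Garber. Efficient online linear optimization with approximation algorithms. In \emph{NeurIPS}, 2017.

\bibitem[Gruntkowska and Richt\'arik(2025)]{gruntkowska2025}
K.~Gruntkowska and P.~Richt\'arik. Non-Euclidean broximal point method: A blueprint for geometry-aware optimization. arXiv preprint, 2025.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman2015}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31(1), 2015.

\bibitem[H\"ubler et~al.(2026)]{hubler2026}
F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al. Muon: An optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.

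\bibitem[Kakade et~al.(2009)]{kakade2009}
S.~M. Kakade, A.~T. Kalai, and K.~Ligett. Playing games with approximation algorithms. \emph{SIAM J. Comput.}, 39(3), 2009.

\bibitem[Kim and Oh(2026)]{kim2026}
G.~Y. Kim and M.~Oh. Convergence of Muon with Newton--Schulz. In \emph{ICLR}, 2026.

\bibitem[Kovalev(2025)]{kovalev2025}
D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Lan and Zhou(2016)]{lan2016}
G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. \emph{SIAM J. Optim.}, 26(2), 2016.

\bibitem[Li and Tan(2026)]{litan2026}
P.~Li and V.~Y.~F. Tan. Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations. arXiv:2610.34158, 2026.

\bibitem[Li and Tsuchiya(2026)]{litsuchiya2026}
M.~Li and T.~Tsuchiya. Muon with finite Newton--Schulz: The smoothing benefit in nonsmooth nonconvex optimization. arXiv:2608.26288, 2026.

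\bibitem[Peng et~al.(2026)]{peng2026}
H.~Peng, H.~Wang, and Y.~Yu. Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum. arXiv:2609.39595, 2026.

\bibitem[Pethick et~al.(2025)]{pethick2025}
T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher. Training deep learning models with norm-constrained LMOs. In \emph{ICML}, 2025.

\bibitem[Qian and Richt\'arik(2026)]{qian2026}
X.~Qian and P.~Richt\'arik. Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581, 2026.

\bibitem[Riabinin et~al.(2025)]{riabinin2025}
A.~Riabinin, E.~Shulgin, K.~Gruntkowska, and P.~Richt\'arik. Gluon: Making Muon \& Scion great again! arXiv:2505.13416, 2025.

\bibitem[Sagun et~al.(2017)]{sagun2017}
L.~Sagun, U.~Evci, V.~U. G\"uney, Y.~Dauphin, and L.~Bottou. Empirical analysis of the Hessian of over-parametrized neural networks. arXiv:1706.04454, 2017.

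\bibitem[Shulgin et~al.(2025)]{shulgin2025}
E.~Shulgin, S.~AlRashed, F.~Orabona, and P.~Richt\'arik. Beyond the ideal: Analyzing the inexact Muon update. arXiv:2510.19933, 2025.

\bibitem[Zhang and Lin(2026)]{zhanglin2026}
J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

\end{thebibliography}

\clearpage
\appendix

\part*{Appendix}

\section{Some lemmas}

Since $\|X_i-Y_i\|_{(i)}\le t_i\|X-Y\|$, Assumption \ref{as:smooth} and Definition \ref{def:ell} give
\begin{align}
\|\nabla f(X)-\nabla f(Y)\|_\star&\le\big(\bL^0+\bL^1\|\nabla f(X)\|_\star\big)\|X-Y\|,\label{eq:lip}\\
f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle&\le\tfrac12\big(\bL^0+\bL^1\|\nabla f(X)\|_\star\big)\|X-Y\|^2,\label{eq:up}\\
f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle&\ge-\tfrac12\big(\bl^0+\bl^1\|\nabla f(X)\|_\star\big)\|X-Y\|^2.\label{eq:down}
\end{align}
Here \eqref{eq:up} follows from \eqref{eq:lip} by integration. We use no other regularity of $f$.

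We also need the dual pair of Euclidean norms
$$
|X|^2\eqdef\sum_i\frac{\|X_i\|_{\rm F}^2}{t_i},\qquad|G|_\star^2\eqdef\sum_it_i\|G_i\|_{\rm F}^2,
$$
and the constant $\varrho\eqdef\rho(\sum_it_i)^{1/2}$. By Assumption \ref{as:noise},
\begin{equation}\label{eq:eucl}
\|G\|_\star\le\varrho|G|_\star,\qquad|X|\le\varrho\|X\|,\qquad\E|\nabla f_\xi(X)-\nabla f(X)|_\star^2\le\bs^2/\varrho^2.
\end{equation}
The first inequality uses Cauchy--Schwarz, and the second is its dual.

We begin with the standard Frank--Wolfe estimate. It requires neither convexity nor any optimality of the points $w^k$.

\begin{lemma}\label{lm:fw}
Let $\mathcal C$ be convex, let $H\ge0$, and let $h$ be a differentiable function with
$$
h(y+\beta(w-y))\le h(y)+\beta\langle\nabla h(y),w-y\rangle+\tfrac12\beta^2H\qquad(y,w\in\mathcal C,\ \beta\in[0,1]).
$$
If $y^0,w^1,\dots,w^n\in\mathcal C$ and $y^k=(1-\beta_k)y^{k-1}+\beta_kw^k$, then
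$$
h(y^n)\le\sum_{k=1}^n\omega_{k,n}\big[h(y^{k-1})+\langle\nabla h(y^{k-1}),w^k-y^{k-1}\rangle\big]+\frac{2H}{n+1}.
$$
\end{lemma}

\begin{proof}
Let $a_k=k(k+1)/2$. Then $a_k\beta_k=k=a_k-a_{k-1}$ and $a_k\beta_k^2/2\le1$. Multiplying the hypothesis by $a_k$ gives
$$
a_kh(y^k)\le a_{k-1}h(y^{k-1})+k\big[h(y^{k-1})+\langle\nabla h(y^{k-1}),w^k-y^{k-1}\rangle\big]+H.
$$
Sum over $k$ and divide by $a_n$.
\end{proof}

For the rest of this section, fix one call $\textsc{Pass}(X,V,r,n,b)$ with deterministic arguments, and write $\omega_k=\omega_{k,n}$. By \eqref{eq:oracle} and induction, all $U^s$, $W^k$ and $Z^k$ lie in $\B(0,1)$, and all $Y^k$ lie in $\B(X,r)$. Define the average gradient and the average linearization error of the pass by
$$
\bar G\eqdef\sum_{k=1}^n\omega_k\nabla f(Y^{k-1}),\qquad e\eqdef\sum_{k=1}^n\omega_k\big[f(X)-f(Y^{k-1})-\langle\nabla f(Y^{k-1}),X-Y^{k-1}\rangle\big].
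$$
Let $\Gamma(X,r)\eqdef\max_{Y\in\B(X,r)}\|\nabla f(Y)\|_\star$.

With an inexact solver, the inner loop need not approximate a projection onto any fixed set. It still satisfies the usual inequality for a projected step, provided that the next center is the average $Z^k$.

\begin{lemma}\label{lm:inner}
For every $k$ and every $Q$ with $\|Q\|\le\kappa$,
$$
\omega_k\langle G^k-V,W^k-Q\rangle\le\frac\lambda2\Big(|Q-Z^{k-1}|^2-|Q-Z^k|^2-|W^k-Z^{k-1}|^2\Big)+\frac{\lambda\kappa^2\varrho^2}{2n}.
$$
\end{lemma}

\begin{proof}
Let $q(U)=\omega_k\langle G^k-V,U\rangle+\frac\lambda2|U-Z^{k-1}|^2$, so that $M^s=\nabla q(U^{s-1})$. By \eqref{eq:eucl}, Lemma \ref{lm:fw} applies to $q$ on $\B(0,1)$ with $H=4\lambda\varrho^2$. By \eqref{eq:oracle}, $\langle M^s,\lmo(M^s)\rangle\le\langle M^s,Q\rangle$. As $q$ is quadratic,
\begin{align*}
q(U^{s-1})+\langle M^s,\lmo(M^s)-U^{s-1}\rangle&\le q(U^{s-1})+\langle M^s,Q-U^{s-1}\rangle\\
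&=q(Q)-\frac\lambda2|Q-U^{s-1}|^2.
\end{align*}
Lemma \ref{lm:fw} and Jensen's inequality now give
$$
q(W^k)\le q(Q)-\frac\lambda2|Q-Z^k|^2+\frac{8\lambda\varrho^2}{T+1}.
$$
Expand $q$ and use $T\ge16n/\kappa^2$.
\end{proof}

\begin{lemma}\label{lm:pass}
Let $h=f-\langle V,\cdot\rangle$. Then
$$
\E\big[e+\kappa r\|\bar G-V\|_\star\big]\le\E\big[h(X)-h(Y^n)\big]+\frac{4\kappa r\bs}{\sqrt{nb}}+\frac{8r^2}{n}\big(\bL^0+\bL^1\Gamma(X,r)\big).
$$
\end{lemma}

\begin{proof}
By \eqref{eq:up}, Lemma \ref{lm:fw} applies to $h$ on $\B(X,r)$ with $H=4r^2(\bL^0+\bL^1\Gamma(X,r))$ and $w^k=X+rW^k$. Replacing $f$ by $h$ does not change $e$, so
$$
h(Y^n)\le h(X)-e+r\sum_k\omega_k\langle\nabla h(Y^{k-1}),W^k\rangle+\frac{2H}{n}.
$$
Choose $Q$ with $\|Q\|\le\kappa$ and $\langle\bar G-V,Q\rangle=-\kappa\|\bar G-V\|_\star$. Then
\begin{equation}\label{eq:pass1}
e+\kappa r\|\bar G-V\|_\star\le h(X)-h(Y^n)+r\mathcal R+\frac{2H}n,\qquad\mathcal R\eqdef\sum_k\omega_k\langle\nabla h(Y^{k-1}),W^k-Q\rangle.
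\end{equation}
The point $Q$ is random, which is harmless because Lemma \ref{lm:inner} holds on every sample path. With $\zeta^k=G^k-\nabla f(Y^{k-1})$,
$$
\langle\nabla h(Y^{k-1}),W^k-Q\rangle=\langle G^k-V,W^k-Q\rangle-\langle\zeta^k,W^k-Z^{k-1}\rangle-\langle\zeta^k,Z^{k-1}\rangle+\langle\zeta^k,Q\rangle.
$$
Sum Lemma \ref{lm:inner} over $k$. Use $Z^0=0$, $|Q|\le\kappa\varrho$ and
$$
-\omega_k\langle\zeta^k,W^k-Z^{k-1}\rangle-\frac\lambda2|W^k-Z^{k-1}|^2\le\frac{\omega_k^2|\zeta^k|_\star^2}{2\lambda}.
$$
The result is
$$
\mathcal R\le\lambda\kappa^2\varrho^2+\frac1{2\lambda}\sum_k\omega_k^2|\zeta^k|_\star^2-\sum_k\omega_k\langle\zeta^k,Z^{k-1}\rangle+\kappa\Big\|\sum_k\omega_k\zeta^k\Big\|_\star.
$$
Both $Y^{k-1}$ and $Z^{k-1}$ are determined before batch $k$ is drawn. Hence the $\zeta^k$ are martingale differences, and the third term has mean zero. Since $\sum_k\omega_k^2\le\max_k\omega_k\le2/n$, \eqref{eq:eucl} gives
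\begin{equation}\label{eq:mart}
\E\Big|\sum_k\omega_k\zeta^k\Big|_\star^2=\sum_k\omega_k^2\,\E|\zeta^k|_\star^2\le\frac{2\bs^2}{\varrho^2nb},\qquad\E\Big\|\sum_k\omega_k\zeta^k\Big\|_\star\le\frac{\sqrt2\,\bs}{\sqrt{nb}}.
\end{equation}
Finally, $\lambda=\bs/(\kappa\varrho^2\sqrt{nb})$, so $\E\mathcal R\le(2+\sqrt2)\kappa\bs/\sqrt{nb}$. Insert this into \eqref{eq:pass1}.
\end{proof}

\begin{lemma}\label{lm:cert}
On every sample path, and for every $Y\in\B(X,r)$,
\begin{align}
f(X)-f(Y)+\langle\bar G,Y-X\rangle&\le e+2r^2\big(\bl^0+\bl^1\Gamma(X,r)\big),\label{eq:cert1}\\
\|\nabla f(Y)-\bar G\|_\star&\le\big(r+\|Y-X\|\big)\big(\bL^0+\bL^1\Gamma(X,r)\big).\label{eq:cert2}
\end{align}
\end{lemma}

\begin{proof}
We have $\|Y-Y^{k-1}\|\le r+\|Y-X\|\le2r$. By \eqref{eq:down},
$$
f(Y)\ge f(Y^{k-1})+\langle\nabla f(Y^{k-1}),Y-Y^{k-1}\rangle-2r^2\big(\bl^0+\bl^1\Gamma(X,r)\big).
$$
The $\omega_k$-average of the first two terms on the right equals $f(X)-e+\langle\bar G,Y-X\rangle$. This proves \eqref{eq:cert1}. Averaging \eqref{eq:lip} over the pairs $(Y^{k-1},Y)$ proves \eqref{eq:cert2}.
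\end{proof}

\section{Proof of Theorem \ref{th:main}}

For the analysis, let stage $j$ carry out all $m_j$ passes, and then select pass number $\iota$ independently of them. Passes after the selected one are discarded, so the law of the output is unchanged. Let $\bar G^j$ and $e_j$ belong to the selected pass, whose anchor is $X^{j+1}$. Let $\tilde X^j\eqdef A^{m_j}$ be the end point of the last of the $m_j$ passes, and put $h_j=f-\langle V^j,\cdot\rangle$.

For $j\ge1$ there are two passes of radius $r_j=r_{j-1}/2$. Therefore $\|X^{j+1}-X^j\|\le r_j$, and
\begin{equation}\label{eq:nest}
\tilde X^j\in\B(X^j,r_{j-1}),\qquad\B(X^{j+1},r_j)\subseteq\B(X^j,r_{j-1})\subseteq\dots\subseteq\B(X^1,r).
\end{equation}
All points lie in the compact ball $\B(X^0,mr)$, and each $V^j$ is integrable. So all expectations below are finite. Put
$$
\Gamma\eqdef\Gamma(X^1,r),\qquad\hat L\eqdef\bL^0+\bL^1\E\Gamma,\qquad\hat\ell\eqdef\bl^0+\bl^1\E\Gamma.
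$$
By \eqref{eq:nest}, $\Gamma(X^{j+1},r_j)\le\Gamma$ for every $j\ge0$. Define
$$
x_j\eqdef\E\|\bar G^j-V^j\|_\star,\qquad y_j\eqdef\frac{\E e_j}{\kappa r_j},\qquad\tau_j\eqdef\frac{4\bs}{\sqrt{n_jb_j}}+\frac{8\hat Lr_j}{\kappa n_j}.
$$
The samples that form $V^{j+1}$ are fresh. Conditioning on the selected pass and arguing as in \eqref{eq:mart}, we get
\begin{equation}\label{eq:nu}
\nu_j\eqdef\E\|V^{j+1}-\bar G^j\|_\star\le\frac{\sqrt2\,\bs}{\sqrt{n_jB_j}}\qquad(0\le j<J).
\end{equation}

\paragraph{One stage} Apply Lemma \ref{lm:pass} conditionally to each pass of stage $j$, and average over the $m_j$ passes. The differences $h_j(A^{a-1})-h_j(A^a)$ telescope. The other averages are expectations for the selected pass. After division by $\kappa r_j$,
\begin{equation}\label{eq:stage}
x_j+y_j\le\frac{\E[h_j(X^j)-h_j(\tilde X^j)]}{\kappa r_jm_j}+\tau_j.
\end{equation}
Since $h_0=f$,
\begin{equation}\label{eq:rec0}
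x_0+y_0\le\frac{\Delta^0}{\kappa rm}+\tau_0.
\end{equation}

\paragraph{Two consecutive stages} Let $0\le j<J$. By \eqref{eq:nest}, we may apply \eqref{eq:cert1} to the selected pass of stage $j$ with $Y=\tilde X^{j+1}$. This gives
\begin{align*}
h_{j+1}(X^{j+1})-h_{j+1}(\tilde X^{j+1})&=f(X^{j+1})-f(\tilde X^{j+1})+\langle V^{j+1},\tilde X^{j+1}-X^{j+1}\rangle\\
&\le e_j+r_j\|V^{j+1}-\bar G^j\|_\star+2r_j^2(\bl^0+\bl^1\Gamma).
\end{align*}
The norm of $\bar G^j$ does not appear on the right, and this is the purpose of the tilt. Since $r_{j+1}m_{j+1}=r_j$, inequality \eqref{eq:stage} for stage $j+1$ becomes
\begin{equation}\label{eq:rec}
x_{j+1}+y_{j+1}\le y_j+\frac{\nu_j+2\hat\ell r_j}{\kappa}+\tau_{j+1}.
\end{equation}

\paragraph{Summing over the stages} Taking $Y$ equal to the anchor in \eqref{eq:cert1} shows that $-y_J\le2\hat\ell r_J/\kappa$. Add \eqref{eq:rec0} and all instances of \eqref{eq:rec}. The terms $y_0,\dots,y_{J-1}$ cancel, and $\sum_jr_j\le2r$. Hence
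\begin{equation}\label{eq:sumx}
\sum_{j=0}^Jx_j\le\frac{\Delta^0}{\kappa rm}+\frac{4\hat\ell r}{\kappa}+\sum_{j=0}^J\tau_j+\frac1\kappa\sum_{j=0}^{J-1}\nu_j.
\end{equation}
Because $V^0=0$,
$$
\bar G^J=\sum_{j=0}^J(\bar G^j-V^j)+\sum_{j=0}^{J-1}(V^{j+1}-\bar G^j).
$$
Together with \eqref{eq:cert2} at the anchor $X^{J+1}$, this yields
$$
\E\|\nabla f(X^{J+1})\|_\star\le\Sigma\eqdef\sum_{j=0}^Jx_j+\sum_{j=0}^{J-1}\nu_j+\hat Lr_J.
$$
By \eqref{eq:nu}, \eqref{eq:sumx} and $\sqrt2(1+1/\kappa)\le3/\kappa$,
\begin{equation}\label{eq:Sigma}
\Sigma\le\frac{\Delta^0}{\kappa rm}+\frac{4\hat\ell r}{\kappa}+\cN+\hat L\Theta.
\end{equation}

{\bf Case 1:} $\bL^1=0$. Then $\bl^1=0$ as well, so $\hat L=\bL^0$ and $\hat\ell=\bl^0$. Inequality \eqref{eq:Sigma} is the claim.

{\bf Case 2:} $84\bL^1r\le\kappa$. Apply \eqref{eq:cert2} to the selected pass of stage $0$, at a point where the maximum $\Gamma$ is attained. This gives $\Gamma\le\|\bar G^0\|_\star+2r(\bL^0+\bL^1\Gamma)$. Since $2r\bL^1\le1/2$ and $\E\|\bar G^0\|_\star=x_0\le\Sigma$, we get $\E\Gamma\le2\Sigma+4r\bL^0$. Using $\bl^1\le\bL^1$,
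$$
\hat L\le\tfrac32\bL^0+2\bL^1\Sigma,\qquad\hat\ell\le\bl^0+4\bl^1\bL^0r+2\bL^1\Sigma.
$$
Insert these bounds into \eqref{eq:Sigma}. Since $\Theta\le17r/\kappa$, the coefficient of $\Sigma$ on the right is at most $2\bL^1(4+17)r/\kappa\le1/2$. Moving this term to the left and multiplying by $2$ gives the claim. \qed

\section{Proof of Corollary \ref{co:main}}

The condition $\mu\ge84\bL^1\epsilon$ gives $84\bL^1r\le\kappa$, so part 2 of Theorem \ref{th:main} applies. The choices of $r$, $m$ and the batch sizes give
$$
\frac{\Delta^0}{\kappa rm}\le\epsilon,\qquad\frac{\bl^0r}\kappa\le\epsilon,\qquad\frac{\bl^1\bL^0r^2}{\kappa}=\frac{\kappa\bl^1\bL^0\epsilon^2}{\mu^2}\le\epsilon,\qquad\cN\le(4+4+3)\epsilon.
$$
Moreover, $\bL^0r/\kappa\le\chi\epsilon$ and $2^J\ge\chi$, so
$$
\bL^0\Theta\le\epsilon+8\epsilon\sum_{j\ge0}2^{-j/2}\le28.5\,\epsilon.
$$
The bound of the theorem is therefore at most $(2+40+22+85.5)\epsilon\le150\epsilon$.

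Next, $\mu\ge\kappa^2\epsilon^2/\Delta^0$ implies $m\le2\Delta^0\mu/(\kappa\epsilon)^2$. From $n_j\le2^{-j/2}\chi+1$ and $J\le1+\log_2\chi$ we get $\sum_jn_j=\cO(\chi)$ and $\sum_jn_j^2=\cO(\chi^2)$. Hence
$$
N\le mn_0b_0+2\sum_{j=1}^Jn_jb_j+\sum_{j=0}^{J-1}n_jB_j=\cO\left(m\chi+\frac{m\bs^2}{\epsilon^2}+\frac{J^3\bs^2}{\kappa^2\epsilon^2}\right).
$$
A pass with $n$ steps makes $nT\le17n^2/\kappa^2$ LMO calls, so $N_{\rm LMO}=\cO(m\chi^2/\kappa^2)$. It remains to use $\mu\chi\le\bL^0+\mu$ and $\mu\chi^2\le(\bL^0)^2/\mu+\mu$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{th:lower}}

It suffices to bound $N$ from below by a constant multiple of each of the three terms.

\paragraph{The term $\bs^2/\epsilon^2$} We use the convex quadratic from the proof of Theorem 3.7 of \citet{hubler2026}. Let
$$
f(X)=\frac{L}{2d_1}\|X\|_{\rm F}^2-\frac{4\epsilon}{d_1}\sum_{a=1}^{d_1}X_{aa}.
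$$
This function is $L$-smooth in the spectral norm, and $f(0)-\inf f=8\epsilon^2/L\le\Delta^0$. Put $q=16\epsilon^2/\sigma^2\le1$. The oracle returns $\frac L{d_1}X$, except that with probability $q$ it subtracts $4\epsilon/q$ from one uniformly chosen diagonal entry. It is unbiased, with variance at most $16\epsilon^2/q=\sigma^2$.

The output of a zero-respecting method has at most $qN$ nonzero diagonal entries in expectation. The nuclear norm dominates the $\ell_1$ norm of the diagonal, so $\epsilon\ge4\epsilon(1-qN/d_1)$. Thus $N\ge3d_1\sigma^2/(64\epsilon^2)$.

\paragraph{The term $\Delta^0\ell\bs^2/\epsilon^4$} If $\epsilon>\sqrt{\Delta^0\ell}/300$, this term is at most $300^2$ times the previous one. Otherwise we use Theorem 3.8 of \citet{hubler2026} with moment order $2$ and smoothness constant $\ell$. It states the following. Let $\epsilon\le\min\{\sigma,\sqrt{\Delta^0\ell}\}/300$, $d_1\ge2$ and $d_2\ge d_1\Delta^0\ell/\epsilon^2$. Consider functions that are $\ell$-smooth in the spectral norm with initial gap at most $\Delta^0$, and unbiased oracles with $\E\|\text{noise}\|_\star^2\le\sigma^2$. Then the zero-respecting complexity of reaching $\E\|\nabla f\|_\star\le\epsilon$ is at least $300^{-4}d_1\Delta^0\ell\sigma^2/\epsilon^4$.

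Our hypotheses imply these conditions. Such functions are $L$-smooth and have negative curvature constant $\ell$. The Frobenius norm of the noise is at most its nuclear norm. So these instances belong to our class.

\paragraph{The term $\Delta^0L/\epsilon^2$} Let $d=\lfloor\Delta^0L/(16\epsilon^2)\rfloor$, so that $1\le d\le d_1$. Let $\varphi(s)=e^s$ for $s\le0$ and $\varphi(s)=1+s$ for $s\ge0$. On $\R^d$, with standard basis $\mathbf e_1,\dots,\mathbf e_d$, set $F_{d+1}=0$ and
$$
F_k(x)=F_{k+1}(x)+\varphi(s_k(x)),\qquad s_k(x)=d-k-x_k-F_{k+1}(x),\qquad k=d,\dots,1.
$$
The map $(u,v)\mapsto v+\varphi(u-v)$ is convex and nondecreasing in $v$. Hence every $F_k$ is convex, and clearly $F_k\ge0$. With $\pi_k=\varphi'(s_k)=\exp(\min\{s_k,0\})\in(0,1]$,
\begin{equation}\label{eq:chain}
\nabla F_k=-\pi_k\mathbf e_k+(1-\pi_k)\nabla F_{k+1}.
\end{equation}
In particular, $\|\nabla F_k\|_1\le1$.

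Move $x$ along a line at unit speed in $\ell_\infty$, and denote time derivatives by dots. Then $|\dot s_k|\le2$, so $|\dot\pi_k|\le2\pi_k$ almost everywhere. For $v_k=\nabla F_k(x)$, identity \eqref{eq:chain} gives
$$
\|\dot v_k\|_1\le4\pi_k+(1-\pi_k)\|\dot v_{k+1}\|_1.
$$
By backward induction, each $\nabla F_k$ is $4$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Now suppose that $x_k=\dots=x_d=0$ for some $k\le d$. Backward induction gives $s_a(x)=0$ and $F_a(x)=d-a+1$ for $k\le a\le d$. Thus $\nabla F_k(x)=-\mathbf e_k$. By \eqref{eq:chain}, $-\nabla F_1(x)$ is a probability vector supported on $\{1,\dots,k\}$. The case $k=1$ also shows that $F_1(0)=d$.

Define
$$
f(X)=\frac{16\epsilon^2}{L}\,F_1\Big(\frac{L}{8\epsilon}(X_{11},\dots,X_{dd})\Big),
$$
and let the oracle return exact gradients. This $f$ is convex and $L$-smooth in the spectral norm, and $f(0)-\inf f\le16\epsilon^2d/L\le\Delta^0$. Each query reveals at most one new diagonal entry. If $N<d$, the output has $X_{dd}=0$, and so $\|\nabla f(X)\|_\star=2\epsilon$. Therefore $N\ge d$. \qed

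\subsection{Proof of Theorem \ref{th:gluon}}

Write $\vartheta=1-\delta\le1/2$, and let $K$ be the integer part of the bound on $k$. Let $\phi:\R\to\R$ have derivative
$$
\phi'(w)=\min\Big\{\epsilon,\ \Big(\epsilon+L\Big(w+\frac{\Delta^0}{2\epsilon}\Big)\Big)_+\Big\}.
$$
Then $\phi$ is convex and $L$-smooth, its slope equals $\epsilon$ for $w\ge-\Delta^0/(2\epsilon)$, and $\phi(0)-\inf\phi=\Delta^0/2+\epsilon^2/(2L)$. In each instance below, $f$ is $\phi(w)$ plus a function of the other variables, and $w$ starts at $0$. It is enough to keep $w\ge-\Delta^0/(2\epsilon)$ up to iteration $K$.

We will use the following observation twice. If $M=(\epsilon,z)$ and $\|z\|\ge2\vartheta\epsilon$, then $\vartheta^2\|M\|^2\le\|z\|^2/2$. Hence Assumption \ref{as:lmo} permits any answer
\begin{equation}\label{eq:idle}
\hat D=(0,v)\qquad\text{with}\quad\|v\|\le\tfrac32,\quad\langle z,v\rangle\le-\|z\|/\sqrt2,
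\end{equation}
and such an answer leaves $w$ unchanged. On inputs for which we prescribe no answer, the solver is exact.

{\bf Case 1:} $\alpha\ge8\vartheta^2\epsilon^2/\sigma^2$. Work on $\R\times\R^d$ with $d=(K+1)^2$. Let $f_\xi(w,x)=\phi(w)\pm\sigma x_I$, where the sign and the index $I$ are independent and uniform. With probability at least $1/2$, the first $K+1$ indices are distinct. On this event, the $x$-part $z^k$ of the momentum satisfies
$$
\|z^0\|=\sigma,\qquad\|z^k\|^2=(1-\alpha)^2\|z^{k-1}\|^2+\alpha^2\sigma^2\quad(1\le k\le K).
$$
By induction, $\|z^k\|^2\ge\alpha\sigma^2/2\ge4\vartheta^2\epsilon^2$. The solver answers \eqref{eq:idle} with $v=-z^k/\|z^k\|$, and $w$ stays at $0$.

{\bf Case 2:} $\eta/\alpha\ge6\vartheta\epsilon/L$. Work with $(w,x,u)\in\R\times\mathbb C\times\R\cong\R^4$. Define $\theta\in(0,\pi/2]$, $g$ and $R$ by
$$
\tan\frac\theta2=\frac\alpha{2-\alpha},\qquad g=3\vartheta\epsilon,\qquad R=\frac{\eta}{2\sin(\theta/2)}.
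$$
Then $R\ge\eta/(2\alpha)\ge g/L$. Let
$$
f(w,x,u)=\phi(w)+\frac L2\Big(|x|-R+\frac gL\Big)_+^2,\qquad X^0=(0,R,0),
$$
where $|x|$ is now the complex modulus. The second term is $L/2$ times the squared distance to a disk. So $f$ is convex and $L$-smooth, and its initial gap is $\Delta^0/2+(\epsilon^2+g^2)/(2L)\le\Delta^0$. At $x^k\eqdef Re^{\ii\theta k}$, the gradient in $x$ equals $ge^{\ii\theta k}$.

The choice of $\theta$ gives $1-(1-\alpha)e^{-\ii\theta}=\alpha\cos(\theta/2)(1+\ii)e^{-\ii\theta/2}$. It follows that
$$
z^k\eqdef\frac{g}{\sqrt2\cos(\theta/2)}\,e^{\ii(\theta(k+1/2)-\pi/4)}
$$
satisfies
\begin{equation}\label{eq:orbit}
z^k=(1-\alpha)z^{k-1}+\alpha ge^{\ii\theta k},\qquad x^{k+1}-x^k=\eta\,e^{3\pi\ii/4}\frac{z^k}{|z^k|},\qquad2\vartheta\epsilon\le|z^k|\le g.
\end{equation}

Noise is used only to start this orbit. Let $c=(0,z^0-g,0)$, let $a(X)=4\|X-X^0\|^2/\eta^2$, and put
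$$
\psi(X)=\langle c,X-X^0\rangle\,(1-a(X))_+^2,\qquad f_\xi=f+\xi\psi,
$$
where $\xi$ is a uniform random sign. Then $\nabla\psi(X^0)=c$, and $\nabla\psi=0$ where $a\ge1$. Where $a<1$,
$$
\|\nabla\psi\|\le(1-a)(1+3a)\|c\|\le\tfrac43\cdot2g\le4\epsilon\le\sigma.
$$
So Assumption \ref{as:noise} holds. With probability $1/2$ we have $\xi^0=1$, and then $M^0=(\epsilon,z^0,0)$. On input $(\epsilon,z^k,0)$ the solver returns $(0,\,e^{3\pi\ii/4}z^k/|z^k|,\,1/2)$, which has the form \eqref{eq:idle}. After the first step $u\ge\eta/2$, so the noise vanishes. By \eqref{eq:orbit} and induction, $X^k=(0,x^k,k\eta/2)$ and $M^k=(\epsilon,z^k,0)$ for all $k$.

{\bf Case 3:} neither condition holds. Then $\eta<48\vartheta^3\epsilon^3/(L\sigma^2)$. Take $f=\phi$ on $\R$ with exact gradients, and let the solver return $-\vartheta\operatorname{sign}(M)$. Each step moves $w$ by at most $\vartheta\eta$. Hence $w\ge-\Delta^0/(2\epsilon)$ for all $k\le\Delta^0/(2\epsilon\vartheta\eta)$, and
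$$
\frac{\Delta^0}{2\epsilon\vartheta\eta}>\frac{\Delta^0L\sigma^2}{96\,\vartheta^4\epsilon^4}.
$$
The three cases cover every pair $(\alpha,\eta)$. \qed

\end{document}
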